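# Characterizing Coherent Lower Probabilities Takes a Quadratic Number of Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

With auxiliary variables, coherence of a lower prevision on $m$ gambles can be expressed by about $m^2$ linear constraints. We prove that for lower probabilities on $n$ elementary events this is optimal up to a factor polynomial in $n$: every such criterion has $4^n/n^{O(1)}$ constraints. The bound also holds for arbitrary convex constraints that each depend on polynomially many linear forms, and for criteria that are only accurate to within $n^{-O(1)}$. For exact criteria we obtain the optimal trade-off between the number of constraints and the number of forms per constraint. The results extend to gambles with evenly spaced values. They also determine, up to polynomial factors, the smallest linear descriptions of the cones of exact, totally balanced, and superadditive games.

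## 1 INTRODUCTION

Picture a subject who must give a lower probability for each of the $m=2^n-2$ nontrivial events of a possibility space with $n$ elements. Her assessments are coherent if they form the lower envelope of a set of probability mass functions (Walley 1991, §3.3). We may want to optimize over her coherent options, to fit them to data or to repair an incoherent assessment. For this we need a fixed system of constraints that describes them all.

Quaeghebeur (2010), building on Quaeghebeur & De Cooman (2008), gave such a system for every finite set of gambles. He observed that its size explodes, and proposed to seek efficiency by removing redundancy. For lower probabilities, the irredundant constraints have since been described by Studený & Kratochvíl (2022), in the equivalent language of exact games.

Irredundancy does not settle how small a criterion can be, because auxiliary variables can replace many constraints by few (see, e.g., Kwan et al. 2022). Introducing one mass function per event brings the count down to about $m^2\approx4^n$. The only lower bound we know of in the literature is the dimension, about $2^n$. Nonlinear convex constraints might conceivably do better still.

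We close this gap. Call the number of affine forms on which a constraint depends its *arity*. We show that

(a) every description of the coherent lower probabilities by convex constraints, with any number of auxiliary variables, has squared arities that sum to at least $4^n/n^{O(1)}$, and this is attained at every scale of arity;

(b) the same bound, with cubed arities, holds for descriptions that may err by $n^{-O(1)}$;

(c) both bounds extend to Quaeghebeur's values-based gambles, and they hold with $3^n$ in place of $4^n$ for every set between the coherent lower probabilities and the superadditive set functions.

Our starting point is the link between descriptions and matrix factorizations found by Yannakakis (1991). It was extended to cones by Gouveia et al. (2013) and to approximations by Braun et al. (2015). For other convex sets, Fawzi & Parrilo (2013) obtained lower bounds against small semidefinite blocks, and Saunderson (2020) obtained obstructions for cones with short chains of faces. For the related cone of convex functions on a planar grid, Mirebeau (2016) showed that quadratically many constraints are needed when there are no auxiliary variables.

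The proof borrows three further ideas: orthogonality of characters, as in the analysis of the inner product function (Chor & Goldreich 1988); a Cauchy–Schwarz argument for nonnegative rank (Fawzi & Parrilo 2015); and outlier removal (Dunagan & Vempala 2004). The new step, in §2.4, uses the zeros of a matrix to remove a sign. This lets a spectral argument prove a bound near the *square* of the rank.

**Overview** Section 2 states the main theorem and derives, step by step, a general lower bound. Section 3 applies it to events, to games, and to values-based gambles. Section 4 lists what remains open.

**Notation** The possibility space $\Omega$ has $n\ge2$ elements, one of which is called $0$. A gamble is a real function on $\Omega$, and $v\cdot g:=\sum_\omega v_\omega g_\omega$. We identify an event $A$ with its indicator, write $I_\omega$ for that of $\{\omega\}$, and put $v(A):=\sum_{\omega\in A}v_\omega$.

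The set $\mathcal K_{n,k}$ consists of the integer-valued gambles with minimum $0$ and maximum $k$. Dividing by $k$ gives the values-based gambles of Quaeghebeur (2010, §3.3), and $\mathcal K_{n,1}$ is the set of nontrivial events. A lower prevision $\underline P$ on $\mathcal K_{n,k}$ has conjugate $\overline Ph:=k-\underline P(k-h)$.

Expectations $\mathrm E$ are uniform averages over finite sets. For functions on such a set, $\langle f,f'\rangle:=\mathrm E\,ff'$ and $\|f\|^2:=\langle f,f\rangle$.

## 2 COHERENCE CRITERION LOWER BOUND

We first say what counts as a criterion (§2.1) and turn criteria into matrix decompositions (§2.2). We then choose the matrices (§2.3), and bound their decompositions without and with errors (§2.4–§2.5).

### 2.1 CONVEX CRITERIA

By the lower envelope theorem, a lower prevision $\underline P$ on a set $\mathcal K$ of $m$ gambles is coherent iff there are probability mass functions $p_g$, $g\in\mathcal K$, such that
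$$p_g\cdot g=\underline Pg\quad\text{and}\quad p_g\cdot h\ge\underline Ph\qquad\text{for all }g,h\in\mathcal K.$$
This *envelope criterion* has $m(m-1)+mn$ inequalities. We compare it with the following class of competitors.

*Definition 1.* A *convex criterion* for a set $\mathcal Q\subseteq\mathbb R^{\mathcal K}$ consists of

- a finite-dimensional affine space $\mathcal Z$ and an affine map $\pi:\mathcal Z\to\mathbb R^{\mathcal K}$,
- affine maps $L_c:\mathcal Z\to\mathbb R^{b_c}$ and convex sets $C_c\subseteq\mathbb R^{b_c}$, for $c=1,\dots,T$, with $T\ge1$,

such that $\mathcal Q=\pi\{z:L_cz\in C_c\text{ for all }c\}$. The number $b_c$ is the *arity* of constraint $c$. We speak of a *coherence criterion with error* $\varepsilon$ if $\mathcal Q$ contains all coherent lower previsions, and each element of $\mathcal Q$ is componentwise within $\varepsilon$ of one of them. ◁

Variables and linear equations are free of charge. The maps $L_c$ may have arbitrary real coefficients, and the sets $C_c$ may be arbitrarily complicated. A linear inequality has arity one, an exponential cone constraint has arity three, and a semidefinite constraint of order $j$ has arity $j(j+1)/2$.

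*Theorem 1.* There is an absolute constant $C$ such that the following holds for all $n\ge2$ and $k\ge1$, with $m:=|\mathcal K_{n,k}|$.

(i) Every coherence criterion on $\mathcal K_{n,k}$ with error zero satisfies
$$\sum_c(b_c+1)^2\ge \frac{m^2}{(nk)^{C}}.$$

(ii) Every coherence criterion on $\mathcal K_{n,k}$ with error $(nk)^{-C}$ satisfies
$$\sum_c(b_c+1)^3\ge \frac{m^2}{(nk)^{C}}.$$

For lower probabilities, the first sum is at least a constant times $4^n/n^{10}$. The second is at least a constant times $4^n/n^{12}$, already for error $1/(128n^6)$. ◁

So the envelope criterion is optimal up to a factor $(nk)^{O(1)}$.

Part (i) is equally sharp at larger arities. For $1\le j\le m$, split $\mathcal K$ into $\lceil m/j\rceil$ groups of at most $j$ gambles. For each ordered pair of groups, merge into one convex constraint all inequalities $p_g\ge0$ and $p_g\cdot h\ge\underline Ph$ with $g$ in the first group and $h$ in the second. Its arity is at most $(n+1)j$, so $\sum_c(b_c+1)^2=O(n^2m^2)$ for every $j$.

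### 2.2 FROM CONSTRAINTS TO MATRICES

Every valid inequality can be derived by adding up one consequence of each constraint. We need this version of the factorization theorem without regularity assumptions.

*Lemma 1 (Decomposition).* Consider a convex criterion for $\mathcal Q$, affine functions $s_i$ that are nonnegative on $\mathcal Q$, and points $\underline P_w$ of $\mathcal Q$. Then the matrix with entries $s_i(\underline P_w)$ equals $\sum_cM_c$, where $M_c$ has nonnegative entries and rank at most $b_c+1$. ◁

*Proof.* Let $\mathcal F\subseteq\mathcal Z$ be the feasible set, and replace $\mathcal Z$ by the affine hull of $\mathcal F$. The convex sets $\mathcal F_c:=L_c^{-1}C_c$ contain $\mathcal F$, so they now have a common interior point. In that case, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar 1970, Cor. 16.4.1).

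Hence $s_i\circ\pi=\sum_c\phi_{c,i}$, with $\phi_{c,i}$ affine and nonnegative on $\mathcal F_c$. The set $\mathcal F_c$ is invariant under the translations that leave $L_c$ unchanged. Being bounded below on it, $\phi_{c,i}$ is invariant under them too, and so is an affine function of $L_cz$. Choose $z_w\in\mathcal F$ with $\pi z_w=\underline P_w$, and put $M_c(i,w):=\phi_{c,i}(z_w)$. ∎

### 2.3 ENVELOPES OF TWO MASS FUNCTIONS

For $g,h\in\mathcal K_{n,k}$, let $g^\omega:=g+\operatorname{sign}(h_\omega-g_\omega)I_\omega$ be the gamble one step from $g$ towards $h$ in coordinate $\omega$. We only use pairs for which all $g^\omega$ lie in $\mathcal K_{n,k}$. Note that
$$h=g+\sum_\omega|h_\omega-g_\omega|\,(g^\omega-g).\tag{1}$$
Apply $p_g$ to both sides. Since $p_g\cdot h\le\overline Ph$, every coherent $\underline P$ satisfies
$$s_{g,h}(\underline P):=\overline Ph-\underline Pg-\sum_\omega|h_\omega-g_\omega|\,(\underline Pg^\omega-\underline Pg)\ \ge\ 0.\tag{2}$$
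These inequalities will be our rows.

For the columns, take a vector $v$ with $v(\Omega)=0$ and mass functions $p\pm tv$, where $t>0$. Their lower envelope is $\underline Pf=p\cdot f-t|v\cdot f|$. By (1),
$$s_{g,h}(\underline P)/t=|v\cdot h|+|v\cdot g|+\sum_\omega|h_\omega-g_\omega|\,\big(|v\cdot g^\omega|-|v\cdot g|\big).\tag{3}$$
Suppose there is a sign $\sigma$ such that $\sigma\,v\cdot g$ and all $\sigma\,v\cdot g^\omega$ are nonnegative. Using (1) once more, we get
$$s_{g,h}(\underline P)/t=|v\cdot h|+\sigma\,v\cdot h.\tag{4}$$

We will take $v=\Lambda u+\xi$ with $\Lambda$ large. The coarse part $u$ then decides $\sigma$. If $u\cdot h=0$, the fine part $\xi$ decides $v\cdot h$.

As a toy example, let $\Omega=\{0,\dots,4\}$, $g=\{1,2\}$, and $h=\{3,4\}$. Then (2) reads
$$\overline P\{3,4\}\ge\underline P\{1\}+\underline P\{2\}+\underline P\{1,2,3\}+\underline P\{1,2,4\}-3\underline P\{1,2\}.$$
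For $(u_1,\dots,u_4)=(\sigma,\sigma,1,-1)$, its slack is $t$ times $|\xi_3+\xi_4|+\sigma(\xi_3+\xi_4)$. Whatever $\xi$ is, one of the two values of $\sigma$ makes the slack vanish.

### 2.4 REMOVING THE SIGN

Our matrices have rank at most $m+1$, so their singular values cannot prove a quadratic bound. Multiplying (4) by $\sigma$, however, creates the product $\sigma\,|v\cdot h|$, whose two factors vary independently. The zeros we just noticed let us pass between the two matrices inside each summand $M_c$.

Call a family of real functions $(\phi_i)$ *$\beta$-bounded* if $|\phi_i|\le\beta$ pointwise and $\|\sum_i\alpha_i\phi_i\|^2\le\beta^2\sum_i\alpha_i^2$ for all real coefficients $\alpha_i$.

*Definition 2.* Let $M$ be a finite matrix with rows $(x,a)\in\mathcal R\subseteq\mathcal X\times\mathcal A$ and columns $(u,\xi)\in U\times\Xi$. A *test* for $M$ with bound $\beta$ and tolerance $e\ge0$ consists of

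- a $\beta$-bounded family $(\psi_x)$ on $U$ and a $1$-bounded family $(\chi_a)$ on $\Xi$,
- signs $\sigma_x(u)\in\{-1,1\}$ and subsets $U_a\subseteq U$,

such that, for every $a$, every $u\in U_a$, and every $\xi$, there is a sign $\sigma^*$ with
$$M(x,a;u,\xi)\le e\quad\text{whenever }\psi_x(u)\ne0\text{ and }\sigma_x(u)=\sigma^*.\tag{5}$$
Its *score* is
$$Z:=\sum_{(x,a)\in\mathcal R}\mathrm E\big[\mathbf 1_{U_a}(u)\,\sigma_x(u)\,\psi_x(u)\,\chi_a(\xi)\,M(x,a;u,\xi)\big].\qquad◁$$

*Proposition 1.* Let $M=\sum_cM_c$ have entries at most $K$, where $M_c$ has nonnegative entries and rank at most $r_c$. Every test with bound $\beta$ and tolerance zero satisfies
$$Z\le\beta K\Big(|\mathcal R|\sum_cr_c^2\Big)^{1/2}.\qquad◁$$

*Proof.* We allow any tolerance $e$ in the first three steps, for later use. Fix $c$, and write $N:=M_c$, $r:=r_c$, and $\|N\|^2:=\sum_{(x,a)}\mathrm E\,N(x,a;u,\xi)^2$. Sums over $x$ are restricted to $(x,a)\in\mathcal R$. For fixed $u$, define the following functions of $\xi$:
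$$H_a^\pm:=\sum_{x:\,\sigma_x(u)=\pm1}\psi_x(u)N(x,a;u,\cdot),$$
$$H_a:=H_a^++H_a^-,\qquad F_a:=\mathbf 1_{U_a}(u)\,(H_a^+-H_a^-).$$
The contribution of $N$ to the score is $\mathrm E_u\sum_a\langle\chi_a,F_a\rangle$. For fixed $u$, all $F_a$ lie in a space of dimension at most $r$.

*Step 1: the sign can be dropped.* For $u\in U_a$, let $D_a(\xi)$ be $2\beta$ times the sum of $N(x,a;u,\xi)$ over the $x$ covered by (5). For other $u$, let $D_a:=0$. Since $|H_a^+-H_a^-|\le|H_a|+2|H_a^{\sigma^*}|$, we have
$$|F_a|\le|H_a|+D_a.\tag{6}$$
The choice of $\sigma^*$ does not depend on $c$. So (5) gives, for every $(u,\xi)$,
$$\sum_c\sum_aD_a\le2\beta e|\mathcal R|.\tag{7}$$

*Step 2: orthogonality in the fine variable.* Let $(f_a)$ be functions of $\xi$ in a space of dimension $\rho$, with orthogonal projection $\Pi$. By duality, $1$-boundedness gives $\sum_a\langle\chi_a,f\rangle^2\le\|f\|^2$ for all $f$. Summing over an orthonormal basis of the space, we get $\sum_a\|\Pi\chi_a\|^2\le\rho$. Therefore
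$$\sum_a\langle\chi_a,f_a\rangle=\sum_a\langle\Pi\chi_a,f_a\rangle\le\sqrt\rho\,\Big(\sum_a\|f_a\|^2\Big)^{1/2}.\tag{8}$$

*Step 3: orthogonality in the coarse variable.* Choose an orthonormal basis $(\phi_j)$ of the row space of $N$, and write $N(x,a;u,\xi)=\sum_j\alpha_j(x,a)\phi_j(u,\xi)$. Put
$$G_{a,j}(u):=\sum_x\alpha_j(x,a)\psi_x(u),\qquad\gamma(u):=\mathrm E_\xi\sum_j\phi_j(u,\xi)^2.$$
Then $H_a=\sum_jG_{a,j}(u)\phi_j(u,\cdot)$, so $\|H_a\|^2\le\gamma(u)\sum_jG_{a,j}(u)^2$. Moreover $\mathrm E\gamma\le r$, and $\beta$-boundedness gives $\sum_{a,j}\mathrm E\,G_{a,j}^2\le\beta^2\|N\|^2$. By Cauchy–Schwarz,
$$\mathrm E_u\Big(\sum_a\|H_a\|^2\Big)^{1/2}\le\beta\sqrt r\,\|N\|.\tag{9}$$

*Step 4: summing up.* If $e=0$, then all $D_a$ vanish, because they are nonnegative and satisfy (7). By (6), (8), and (9), the contribution of $M_c$ is at most $\beta r_c\|M_c\|$. Nonnegativity also gives $\sum_cM_c^2\le M^2$ entrywise, so
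$$\sum_c\|M_c\|^2\le K^2|\mathcal R|.\tag{10}$$
Cauchy–Schwarz over $c$ finishes the proof. ∎

### 2.5 ALLOWING ERRORS

When $e>0$, inequality (7) controls the errors only in the mean, whereas (8) needs mean squares. To reconcile the two, we cut $\Xi$ into a few parts on which these quantities are comparable.

*Lemma 2 (Outlier removal).*[^1] Let $r,\nu\ge1$ be integers, let $|\Xi|\le2^{\nu-1}$, and let $\mathcal E$ be a space of real functions on $\Xi$ of dimension at most $r$. Then $\Xi$ has a partition into at most $\nu$ sets $Y$ such that, for each of them and all $f\in\mathcal E$,
$$\sum_Yf^2\le\frac{8r\nu}{|Y|}\Big(\sum_Y|f|\Big)^2+2^{-\nu}\sum_\Xi f^2.\tag{11}$$
◁

[^1]: This is a variant of the outlier removal result of Dunagan & Vempala (2004).

*Proof.* It suffices to find, in any nonempty $\Xi'\subseteq\Xi$, such a set $Y$ that contains at least half of $\Xi'$. Start with $Y=\Xi'$, and consider the positive definite form $Q_Y(f):=\sum_Yf^2+2^{-\nu}\sum_\Xi f^2$ on $\mathcal E$.

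Suppose $f$ violates (11). Delete the points of $Y$ where $|f|$ exceeds $4r\nu$ times its average over $Y$. There are fewer than $|Y|/(4r\nu)$ of them. The remaining set $Y'$ satisfies $\sum_{Y'}f^2\le4r\nu(\sum_Y|f|)^2/|Y|$, and hence $Q_{Y'}(f)<Q_Y(f)/2$. As $Q_{Y'}\le Q_Y$ on all of $\mathcal E$, the determinant of the form is at least halved.

All these forms lie between $2^{-\nu}\sum_\Xi f^2$ and $2\sum_\Xi f^2$. So the process stops after at most $r(\nu+1)\le2r\nu$ rounds, having deleted at most half of $\Xi'$. ∎

*Proposition 2.* Let $M$ be as in Proposition 1, with integers $r_c\ge1$, and let $|\mathcal X|,|\Xi|\le2^{\nu-1}$. Every test with bound $\beta$ and tolerance $e$ satisfies
$$Z\le4\beta e|\mathcal R|+7\nu\beta K\Big(|\mathcal R|\sum_cr_c^3\Big)^{1/2}.\qquad◁$$

*Proof.* Fix $c$ and $u$, keep the previous notation, and apply Lemma 2 to the span of the $F_a$. Obtain $F_a'$ from $F_a$ by setting it to zero on each part $Y$ with $\sum_Y|F_a|\le2\sum_YD_a$. By (7) and $|\chi_a|\le1$, doing this for all $c$, $u$, and $a$ changes the score by at most $4\beta e|\mathcal R|$.

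On every other part, (6) gives $\sum_Y|F_a|\le2\sum_Y|H_a|$, and so $(\sum_Y|F_a|)^2\le4|Y|\sum_YH_a^2$. Summing (11) over these parts yields
$$\|F_a'\|^2\le32r\nu\|H_a\|^2+\nu2^{-\nu}\|F_a\|^2.$$
Pointwise, $F_a^2\le\beta^2|\mathcal X|\sum_xN(x,a;u,\cdot)^2$. Together with (9) and Jensen's inequality, this gives
$$\mathrm E_u\Big(\sum_a\|F_a'\|^2\Big)^{1/2}\le6r\sqrt\nu\,\beta\|N\|+\sqrt\nu\,\beta\|N\|\le7r\sqrt\nu\,\beta\|N\|.$$
The $F_a'$ lie in a space of dimension at most $r\nu$. By (8), the modified contribution of $M_c$ is at most $7\nu\beta r_c^{3/2}\|M_c\|$. Sum over $c$, using Cauchy–Schwarz and (10). ∎

## 3 CLASSES OF GAMBLES ANALYZED

It remains to find tests whose score is a substantial fraction of the number of rows. We do this for events (§3.1), draw the consequences for games (§3.2), and then treat all values-based gambles (§3.3).

### 3.1 EVENT-BASED GAMBLES

Let $\Omega=\{0,1,\dots,d\}$, so that $n=d+1$. Call a pair $(A,B)$ of subsets of $\{1,\dots,d\}$ *admissible* if both have even size, $B\neq\emptyset$, and $|A\setminus B|\ge2$. Besides the functions $s_{A,B}$ of (2), we use the superadditivity slacks
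$$s'_{A,B}(\underline P):=\underline P(A\cup B)-\underline PA-\underline PB\qquad\text{for disjoint }A,B.$$

For $u,\xi\in\{-1,1\}^d$, put $v_i:=nu_i+\xi_i$ for $i\ge1$, and choose $v_0$ so that $v(\Omega)=0$. Let $p_0:=1/2$, $p_i:=1/(2d)$, and $t:=1/(2n^2)$. As $d(n+1)<n^2$, both $p\pm tv$ are mass functions. Call their lower envelope $\underline P_{u,\xi}$.

*Theorem 2.* Let $\mathcal R$ be a set of admissible pairs. Attach to each pair the function $s_{A,B}$; if all pairs are disjoint, we may attach $s'_{A,B}$ to each instead. Let $\mathcal Q$ be a set of set functions, defined at least on the events involved, that contains every $\underline P_{u,\xi}$. Every convex criterion for $\mathcal Q$ satisfies

(i) $\sum_c(b_c+1)^2\ge|\mathcal R|/(12n^5)^2$, if the attached functions are nonnegative on $\mathcal Q$;

(ii) $\sum_c(b_c+1)^3\ge|\mathcal R|/(224n^6)^2$, if they are at least $-1/(64n^5)$ on $\mathcal Q$. ◁

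*Proof.* Let $e:=0$ in case (i) and $e:=1/(32n^3)$ in case (ii). To obtain $M(A,B;u,\xi)$, evaluate the attached function at $\underline P_{u,\xi}$, divide by $t$, and add $e$. Lemma 1 decomposes $M$ with $r_c=b_c+1$.

By (3), $s_{A,B}/t\le3d(n+1)\le3n^2$. The same bound holds for $s'_{A,B}/t=|v(A)|+|v(B)|-|v(A)+v(B)|$. So we may take $K=3n^2+e$.

*The test.* Write $u^A:=\prod_{i\in A}u_i$. Put
$$\psi_A(u):=(-1)^{|A|/2}u(A)\,u^A,\qquad\chi_B(\xi):=(-1)^{|B|/2}\xi^B.$$
Let $U_B:=\{u:u(B)=0\}$, and let $\sigma_A(u)$ be the sign of $u(A)$, chosen arbitrarily if $u(A)=0$.

The $\chi_B$ are orthonormal. Also $u(A)u^A=\sum_{i\in A}u^{A\setminus\{i\}}$, and for each fixed $i$ the functions $u^{A\setminus\{i\}}$ with $A\ni i$ are orthonormal. By the triangle inequality, $(\psi_A)$ is $n$-bounded.

Suppose $u\in U_B$ and $\psi_A(u)\ne0$. Then $v(B)=\xi(B)$, and $|u(A)|\ge2$ because $|A|$ is even. Adding or removing one element changes $u(A)$ by one, and $\xi$ contributes at most $d<n$ in absolute value to any of the events involved. So (4) applies with $\sigma=\sigma_A(u)$. Moreover $|v(A)|\ge|v(B)|$, which determines $s'_{A,B}$. We get
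$$M(A,B;u,\xi)=|\xi(B)|\pm\sigma_A(u)\,\xi(B)+e,\tag{12}$$
with the plus sign for $s$ and the minus sign for $s'$. This proves (5).

*The score.* As $|B|\ge2$, the function $\chi_B$ is orthogonal to the last two terms of (12). So the row $(A,B)$ contributes
$$\mathrm E_u\big[\mathbf 1_{U_B}(-1)^{|A|/2}u^A|u(A)|\big]\cdot\mathrm E_\xi\big[(-1)^{|B|/2}\xi^B|\xi(B)|\big].$$
For an even integer $z$ and $i\ne j$,
$$\mathrm E\big[u_iu_j\,|z+u_i+u_j|\big]=\tfrac14\big(|z+2|+|z-2|-2|z|\big)=\mathbf 1_{z=0}.$$
Obtain $A'$ from $A$ by removing two elements of $A\setminus B$, and $B'$ from $B$ by removing any two elements. Average over the removed coordinates, and note that $u^{A'}=(-1)^{|A'|/2}$ when $u(A')=0$. The two factors become
$$-\Pr\big[u(A')=u(B)=0\big]\qquad\text{and}\qquad-\Pr\big[\xi(B')=0\big].$$

A sum of at most $d$ random signs takes any prescribed value in $\{-1,0,1\}$ of the right parity with probability at least $(2n)^{-1/2}$. The disjoint sets $A'\cap B$, $A'\setminus B$, and $B\setminus A'$ have sizes of equal parity. Prescribing their sums to be $(0,0,0)$ or $(1,-1,-1)$ forces $u(A')=u(B)=0$. So each row contributes at least $(2n)^{-2}$, and $Z\ge|\mathcal R|/(4n^2)$.

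Part (i) now follows from Proposition 1 with $\beta=n$ and $K=3n^2$. Part (ii) follows from Proposition 2 with $\beta=\nu=n$ and $K\le4n^2$, since $4\beta e=1/(8n^2)$. ∎

**Power set** There are $4^{d-1}-O(d\,3^d)$ admissible pairs. The absolute values of the coefficients of $s_{A,B}$ sum to at most $2n$, so an error of $1/(128n^6)$ changes it by at most $1/(64n^5)$. This proves the statement about lower probabilities in Theorem 1.

**Small events and their complements** Let $\mathcal K$ consist of the nontrivial events with at most $j\le n/2$ elements, and their complements. This class interpolates between lower and upper mass functions and the power set. Let $j'$ be the largest even number below $j$, and use the admissible pairs with $|A|=|B|=j'$. For each $A$, all but at most $n^2$ choices of $B$ qualify. As $|\mathcal K|\le n^{O(1)}\binom d{j'}$, both bounds take the form $|\mathcal K|^2/n^{O(1)}$, uniformly in $j$.

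**Relaxations of coherence** There are $3^d/4-O(2^d)$ disjoint admissible pairs. Consider any convex class of set functions that contains the lower envelopes of two mass functions and whose members are superadditive. By Theorem 2(i), every convex criterion for it has $\sum_c(b_c+1)^2$ at least a constant times $3^n/n^{10}$. Part (ii) gives the approximate version.

### 3.2 COOPERATIVE GAMES

A game is a real set function $\underline P$ that vanishes at $\emptyset$. Its core consists of the additive set functions that dominate it and agree with it on $\Omega$. The game is *balanced* if its core is nonempty, *totally balanced* if its restriction to every event is balanced, and *exact* if it is the lower envelope of its core (Schmeidler 1972). Supermodular games are exact, exact games are totally balanced, and totally balanced games are both balanced and superadditive.

With $\overline PB:=\underline P\Omega-\underline P(\Omega\setminus B)$, the derivation of (2) is valid for exact games. All $\underline P_{u,\xi}$ are exact. So Theorem 2 gives the three middle rows of the following table.

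*Corollary 1.* Up to factors polynomial in $n$, the least number of linear inequalities that describes each class, with auxiliary variables allowed, is as follows.

| class of games | inequalities |
|---|---|
| supermodular | $2^n$ |
| exact | $4^n$ |
| totally balanced | $3^n$ |
| superadditive | $3^n$ |
| balanced | $2^n$ |

◁

The upper bounds come from the usual descriptions. Exact games use one core element per event. Totally balanced games use one core element per restriction, and so one inequality per nested pair. Superadditive games use one inequality per disjoint pair.

The outer rows are standard. Supermodularity takes $\binom n22^{n-2}$ local inequalities, and balancedness takes one core element. Both cones have dimension $2^n-n-1$ modulo their lineality space, so they need at least that many inequalities.

### 3.3 VALUES-BASED GAMBLES

We now prove Theorem 1 for general $k$. For $n\le4$ it is trivial once $C\ge8$. So let $d:=n-4\ge1$ and $\Omega=\{0,*,i_1,i_2\}\cup\{1,\dots,d\}$.

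**Rows** Let $\mathcal X=\mathcal A:=\{0,\dots,k\}^d$ and $\mathcal R:=\mathcal X\times\mathcal A$. The row $(x,a)$ is inequality (2) for the following gambles.

| | $0$ | $*$ | $i_1$ | $i_2$ | $1,\dots,d$ |
|---|---|---|---|---|---|
| $g_x$ | $0$ | $k$ | $1$ | $1$ | $x$ |
| $h_a$ | $0$ | $k$ | $0$ | $0$ | $a$ |

All gambles in this inequality belong to $\mathcal K_{n,k}$, and $|\mathcal R|\ge m^2/(k+1)^8$.

**Columns** Let $q$ be the power of two with $k<2q\le2k$. Let $J$ be the set of multiples of $1/2$ in $[-dkq,dkq]$. Draw the following independently and uniformly:

- vectors $\bar u,\bar\xi$ whose $d$ entries are odd multiples of $1/2$ in $(-q,q)$;
- offsets $\zeta,\zeta'$ in $J$;
- numbers $\eta_1,\dots,\eta_4$ in $\{-q/2,q/2\}$.

On the coordinates $(*,i_1,i_2,1,\dots,d)$, put
$$u:=(\zeta/k,\ \eta_1,\ \eta_2,\ \bar u),\qquad\xi:=\big((\zeta'+\eta_3+\eta_4)/k,\ 0,\ 0,\ \bar\xi\big).$$
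The sets $U$ and $\Xi$ are the sets of underlying draws.

Let $v:=6nk^2u+\xi$ on these coordinates, and choose $v_0$ so that $v(\Omega)=0$. With $p$ uniform, there is a single $t\ge(nk)^{-O(1)}$ for which all $p\pm tv$ are mass functions. Define $M$ as the matrix of slacks divided by $t$, plus a constant $e\in[0,1]$. By (3), its entries are at most $K=(nk)^{O(1)}$.

**Test** For $z\in\frac12\mathbb Z$, let $\kappa(z):=(-1)^{z/q}$ if $z\in q\mathbb Z$, and $\kappa(z):=0$ otherwise. Summing a geometric series shows that
$$\kappa(z)=\frac1{2q}\sum_{0<j<4q,\ j\text{ odd}}\exp(\pi\mathrm i\,jz/q).$$
Fix an odd $j$. The functions $\exp(\pi\mathrm i\,j\,u\cdot g_x/q)$ are orthonormal as $x$ varies. Indeed, if $x_i\ne x'_i$, then the power of two $2q$ does not divide $j(x_i-x_i')$, so averaging over $\bar u_i$ gives zero. As an average of orthonormal families, $(\kappa(u\cdot g_x))_x$ is $1$-bounded. For the same reason, so is the family
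$$\chi_a(\xi):=\kappa(\xi\cdot h_a).$$

Put $\psi_x(u):=(u\cdot g_x)\,\kappa(u\cdot g_x)$. Expanding $u\cdot g_x$ by coordinates and using the triangle inequality shows that this family is $\beta$-bounded for $\beta:=3nk^2\ge2dkq+q$. Let $\sigma_x(u)$ be the sign of $u\cdot g_x$, and let $U_a:=\{u:u\cdot h_a=0\}$.

If $\psi_x(u)\ne0$, then $|u\cdot g_x|\ge q$. Wherever $g_x$ and $h_a$ differ, $|u_\omega|\le q-1/2$, so $\sigma_x(u)\,u\cdot g_x^\omega\ge1/2$ for all $\omega$. The fine part contributes at most $3nk^2$ in absolute value to each gamble involved. Hence (4) applies, and for $u\in U_a$,
$$M(x,a;u,\xi)=|\xi\cdot h_a|+\sigma_x(u)\,\xi\cdot h_a+e.$$
This gives (5).

**Score** Let $\eta$ be either of $\eta_1+\eta_2$ and $\eta_3+\eta_4$. Because $\kappa(z\pm q)=-\kappa(z)$, we have
$$\mathrm E\,\kappa(z+\eta)=\mathrm E\,\kappa(z+\eta)(z+\eta)=0,\qquad\mathrm E\,\kappa(z+\eta)|z+\eta|=-\tfrac q2\,\mathbf 1_{z=0}.$$
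Note that $u\cdot h_a$ does not depend on $\eta_1,\eta_2$. So the row $(x,a)$ contributes
$$\frac{q^2}4\Pr\big[\zeta+\bar u\cdot x=\zeta+\bar u\cdot a=0\big]\,\Pr\big[\zeta'+\bar\xi\cdot a=0\big]=\frac{q^2}{4|J|^2}\Pr\big[\bar u\cdot x=\bar u\cdot a\big].$$
For each $\bar u$, the map $x\mapsto\bar u\cdot x$ takes its values in $J$. By Cauchy–Schwarz, at least $|\mathcal R|/|J|$ pairs have $\bar u\cdot x=\bar u\cdot a$. Therefore
$$Z\ge\frac{q^2|\mathcal R|}{4|J|^3}\ge\frac{|\mathcal R|}{(nk)^{O(1)}}.$$

Lemma 1 and Proposition 1, with $e=0$, give Theorem 1(i).

For (ii), take $e:=q^2/(32\beta|J|^3)$, so that $4\beta e|\mathcal R|\le Z/2$. The absolute values of the coefficients in (2) sum to at most $2nk+2$. So $s_{g,h}/t+e$ is nonnegative on $\mathcal Q$ as soon as the error is at most $te/(2nk+2)$, which is at least $(nk)^{-O(1)}$. Lemma 1 and Proposition 2, with $\nu=O(n\log(nk))$, complete the proof. ∎

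Quaeghebeur (2010, §3.3) observed linear growth in the number of irredundant constraints for $n=3$. Theorem 1 shows that nothing like this survives in larger possibility spaces. For fixed $n$ and growing $k$, every criterion of bounded arity needs at least $m^{2-O(1/n)}$ constraints, up to a constant factor.

## 4 CONCLUSIONS

We have determined the size of the smallest coherence criterion for lower probabilities, up to a factor polynomial in the number of elementary events. The envelope criterion already attains it. Neither a different choice of auxiliary variables, nor nonlinear convex constraints of small arity, nor an inverse-polynomial error lowers the growth rate $4^n$. The obstruction comes from very simple models, the lower envelopes of two mass functions. Any superadditive convex relaxation that keeps these models still has growth rate at least $3^n$.

The bounds concern systems of constraints that are fixed before the assessment is seen. They do not cover algorithms that check a given lower prevision adaptively, such as those of Walley et al. (2004). For semidefinite criteria, they give $4^{n-o(n)}$ constraints when the blocks have order $2^{o(n)}$, but they do not improve on the dimension for a single large block.

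Three questions remain. The first is whether the polynomial loss can be removed for linear criteria. The second is whether the cubes in Theorem 1(ii) can be replaced by squares. The third is whether a small constant error permits criteria of size $2^{n+o(n)}$.
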